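# The Evaluation Cost of Non-Monotone Wolfe Line Searches in a Trust Region Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Some trust region methods avoid re-solving the sub-problem by running a non-monotone Wolfe line search along each rejected step. We determine what these searches cost when the gradient is Lipschitz, the model matrices are bounded, and the radius is contracted and expanded by fixed factors in the usual way. With the best possible search, reducing the gradient norm to $\varepsilon$ takes, in the worst case, $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ evaluations if the radius is capped and $\Theta(\varepsilon^{-4})$ if it is not. The same method without a search takes $O(\varepsilon^{-2})$. The lower bounds hold for every randomized search, in three variables, with exact Hessians and exact sub-problem solutions. For deterministic searches, a capped radius and non-monotone weights bounded away from one, we also find the sharp leading constant in the cost per iteration.

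## 1. Introduction

We study the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$
for a function $f$ of class $C^2$. Our notation is as follows.

- $\|\cdot\|$ denotes the Euclidean norm and the norms it induces.
- $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $f_*=\inf f$. The model matrix $B_k$ is symmetric.
- Logarithms are to base 2, and $\log^+t=\max\{0,\log t\}$.

A trust region method obtains its trial step $d_k$ from
$$\min\ m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd,\qquad \|d\|\le\Delta_k. \tag{2}$$
The classical method solves (2) again whenever $d_k$ is rejected. Nocedal and Yuan [1] backtrack along $d_k$ instead, and Gertz [2] uses a Wolfe line search. Li, Zhou and Wu [3] run a non-monotone Wolfe search after each rejection in order to save sub-problems. Their analysis takes the Wolfe step as given. We ask how many evaluations of $f$ and $\nabla f$ are needed to find these steps if the search is designed as well as possible.

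Earlier results suggest a constant number per iteration on average. Trust region methods reach $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ evaluations [4] [5], and this order is sharp [6]. The same bound holds for non-monotone Armijo searches along gradient-related directions [7] [8]. Jin, Jiang and Mokhtari [9] show that the average cost of a Wolfe search in BFGS is eventually constant on smooth strongly convex problems. The closest lower bounds known to us, due to Chewi, Bubeck and Salim [10], concern stationary points of univariate functions rather than Wolfe steps.

For the method of [3] the answer is different. Assume a Lipschitz gradient and bounded $B_k$. Let the radius be multiplied by $c_1<1$ after a rejection and by $c_2>1$ after an accepted boundary step, up to a cap $\bar\Delta\le\infty$. We prove that the optimal worst-case number of evaluations has order
$$\Psi(\varepsilon)=\varepsilon^{-2}\min\{\log(\bar\Delta/\varepsilon),\ \varepsilon^{-2}\}, \tag{3}$$
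while the worst-case number of sub-problems remains of order $\varepsilon^{-2}$. For a fixed finite cap and weights bounded away from one, the best deterministic search spends
$$\Bigl(\frac{2\log c_2}{\log(c_2/c_1)}+o(1)\Bigr)\log\frac1\varepsilon$$
evaluations per iteration on the worst runs of length $\Theta(\varepsilon^{-2})$. The hard functions, and the sizes of their level sets, depend on $\varepsilon$.

## 2. Non-Monotone Wolfe Conditions and Their Cost

Following Grippo, Lampariello and Lucidi [11], let
$$F_k=\max_{0\le j\le m(k)}f_{k-j},\qquad m(0)=0,\quad 0\le m(k)\le\min\{M,\,m(k-1)+1\}.$$
The reference value of Ahookhosh and Amini [12] and its ratio are
$$R_k=\eta_kF_k+(1-\eta_k)f_k,\qquad \rho_k=\frac{R_k-f(x_k+d_k)}{\mathrm{pred}_k}, \tag{4}$$
where $0\le\eta_k\le\eta_{\max}\le1$ and $\mathrm{pred}_k=m_k(0)-m_k(d_k)$. Put
$$\theta_k=-g_k^Td_k,\qquad \nu_k=R_k-f_k\ge0. \tag{5}$$
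The conditions of [3], adapted from Zhang and Hager [13], require $\alpha>0$ with
$$f(x_k+\alpha d_k)\le R_k-\beta\alpha\theta_k, \tag{6}$$
$$\nabla f(x_k+\alpha d_k)^Td_k\ge-\gamma\theta_k. \tag{7}$$
Taking $M=0$ gives the ordinary weak Wolfe conditions.

An *evaluation* returns $f$ and $\nabla f$ at one point. A *search* is any procedure, possibly randomized, that returns a solution of (6) and (7) whenever the assumptions of Section 3 hold. It may use all earlier information and may evaluate anywhere in $\mathbb R^n$. Every trial point and every new iterate is evaluated. We write $E_N$ for the number of evaluations in iterations $0,\dots,N-1$.

Section 3 states the method and a search for it. Section 4 bounds the cost of that search and proves matching lower bounds. Section 5 concludes.

## 3. The Algorithm and a New Search

We make three assumptions.

**(H1)** The set $\{x: f(x)\le f_0\}$ is bounded.

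**(H2)** $\|B_k\|\le b$ for every $k$.

**(H3)** $\nabla f$ is Lipschitz with constant $L$.

**Algorithm 1**

**Step 1** Choose $x_0$, $0<\mu<1$, $0<\beta<\gamma<1$, $0<c_1<1<c_2$, $\tau>0$, $\Delta_0>0$ and $\bar\Delta\in[\Delta_0,\infty]$. Set $k=0$.

**Step 2** Stop if $\|g_k\|\le\varepsilon$.

**Step 3** Choose $B_k$ and find $d_k$ with $\|d_k\|\le\Delta_k$ and
$$\min\{\mathrm{pred}_k,\theta_k\}\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}. \tag{8}$$

**Step 4** If $\rho_k<\mu$, obtain $\alpha_k$ from the search. Set $x_{k+1}=x_k+\alpha_kd_k$ and $\Delta_{k+1}=c_1\Delta_k$.

**Step 5** If $\rho_k\ge\mu$, set $x_{k+1}=x_k+d_k$. Set $\Delta_{k+1}=\min\{c_2\Delta_k,\bar\Delta\}$ if $\|d_k\|=\Delta_k$, and $\Delta_{k+1}=\Delta_k$ otherwise.

**Step 6** Increase $k$ by one and return to Step 2.

This is the method of [3] with general symmetric matrices and with each new radius at the upper end of the interval specified there, subject to the cap. A finite cap corresponds to assumption (H4) of [3]. In the *Newton version*, $B_k=\nabla^2f(x_k)$ and $d_k$ solves (2) exactly. Then (8) holds with $\tau=1/4$ [1].

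Our search is the standard doubling and bisection scheme (see [14]) with one change. The allowance $\nu_k$ is granted in proportion to the step, through the test
$$f(x_k+\alpha d_k)\le f_k+\min\{\alpha,1\}\nu_k-\beta\alpha\theta_k. \tag{9}$$
This test implies (6), and coincides with it for $\alpha\ge1$.

**Algorithm 2**

**Step 1** Set $\underline\alpha=0$, $\overline\alpha=\infty$ and $\alpha=1$.

**Step 2** If (9) fails, set $\overline\alpha=\alpha$. If (9) holds and (7) fails, set $\underline\alpha=\alpha$. If both hold, return $\alpha$.

**Step 3** Set $\alpha=(\underline\alpha+\overline\alpha)/2$ if $\overline\alpha<\infty$, and $\alpha=2\underline\alpha$ otherwise. Return to Step 2.

## 4. Complexity Analysis

Consider $N$ iterations with $\|g_k\|>\varepsilon$. Let $I$ and $J$ be the sets of accepted and rejected indices $k<N$, and put
$$r=\frac{\log c_2}{\log(c_2/c_1)},\qquad 
\kappa_k=\frac{L\|d_k\|^2}{\nu_k+(\gamma-\beta)\theta_k},\qquad 
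\kappa_k^0=\frac{L\|d_k\|^2}{(\gamma-\beta)\theta_k}.$$
The letters $c$ and $C$ denote positive constants that may depend on $L$, $b$, $f_0-f_*$, the parameters of the algorithm and the smoothness order $q$ introduced below. They do not depend on $\varepsilon$ or $n$, nor on $\bar\Delta$ unless we say so. We assume throughout that $\varepsilon$ is smaller than such a constant.

**Lemma 1** Under (H1) and (H3), Algorithm 2 terminates after at most
$$2+\log^+\kappa_k^0+2\log^+\alpha_k \tag{10}$$
evaluations. If $\alpha=1$ violates (6), it uses fewer than $\log\kappa_k$ evaluations after the one at $\alpha=1$.

*Proof.* Consider a finite bracket of length $t$. Its left end satisfies (9) and violates (7), so (H3) gives
$$f(x_k+\overline\alpha d_k)-f(x_k+\underline\alpha d_k)\le-\gamma\theta_kt+\tfrac12L\|d_k\|^2t^2.$$
Its right end violates (9). The right side of (9) has slope $\nu_k-\beta\theta_k$ on $[0,1]$ and slope $-\beta\theta_k$ on $[1,\infty)$. Hence $t>2/\kappa_k$ for brackets in $[0,1]$, and $t>2/\kappa_k^0$ for all brackets.

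Suppose that $\alpha=1$ violates (6). After $j$ unsuccessful midpoints we have $2^{-j}>2/\kappa_k$, that is, $j+1<\log\kappa_k$.

Otherwise the doubling phase begins, and it ends because $f$ is bounded below. It either returns $2^i$ after $i+1$ evaluations, or produces the bracket $[2^i,2^{i+1}]$ after $i+2$. In the second case $j$ unsuccessful midpoints imply $2^{i-j}>2/\kappa_k^0$, so the total $i+j+3$ is less than $2i+2+\log\kappa_k^0$. Since $2^i\le\alpha_k$, (10) follows. ∎

**Lemma 2** Suppose that (H1)–(H3) hold and that Algorithm 2 is the search. Then
$$\theta_k\ge c\varepsilon^2,\qquad \alpha_k\le C\varepsilon^{-2},\qquad |J|\le rN+C\log(1/\varepsilon),\qquad N\le C\varepsilon^{-2}.$$
If $\eta_{\max}<1$, then also $\sum_{k\in J}\log^+\alpha_k\le C\varepsilon^{-2}$.

*Proof.* Since $R_k\ge f_k$, a rejection implies $(1-\mu)\mathrm{pred}_k\le\frac12(L+b)\Delta_k^2$. By (8) this forces $\Delta_k\ge c\varepsilon$. The radius decreases only at rejections, so $\Delta_k\ge c\varepsilon$ for all $k\le N$, with a smaller $c$. Thus there is $\delta=c\varepsilon^2$ with $\mu\,\mathrm{pred}_k\ge\delta$ and $\beta\theta_k\ge\delta$ for all $k<N$. The bound on $|J|$ follows from
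$$c\varepsilon\le\Delta_N\le\Delta_0c_1^{|J|}c_2^{N-|J|}.$$

We always have $f_{k+1}\le R_k\le F_k$, so $F_k$ is non-increasing. The acceptance test and (9) give
$$f_{k+1}\le\begin{cases}F_k-\delta,&k\in I,\\ \max\{f_k,\,F_k-\delta\},&k\in J,\ \alpha_k\le1,\\ F_k-\alpha_k\delta,&k\in J,\ \alpha_k>1.\end{cases} \tag{11}$$
The last line bounds $\alpha_k$. If $k\in I$, induction with (11) shows that $f_j\le F_k-\delta$ for every $j>k$. Hence $F_j\le F_k-\delta$ for $j\ge k+M+1$, and $|I|\le(M+1)(1+(f_0-f_*)/\delta)$. As $r<1$, we obtain $N\le C\varepsilon^{-2}$.

Finally, let $\eta_{\max}<1$ and $\alpha_k>1$. For $j>k$ we have $F_k-f_{j+1}\ge(1-\eta_{\max})(F_k-f_j)$. Therefore
$$F_k-F_{k+M+1}\ge(1-\eta_{\max})^M\alpha_k\delta\qquad(k+M+1\le N).$$
The left sides sum to at most $(M+1)(f_0-f_*)$, and the last $M$ indices each satisfy $\alpha_k\le C\varepsilon^{-2}$. So the step-lengths exceeding 1 sum to at most $C\varepsilon^{-2}$. ∎

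The classical choice $x_{k+1}=x_k$ for $k\in J$ also satisfies (11). Without a search, the method therefore needs $O(\varepsilon^{-2})$ evaluations for every $\bar\Delta\le\infty$.

For the lower bounds we hide the part of the line on which (7) holds. A *profile* of height $P$ on a compact interval is a non-decreasing $C^2$ function $W$ that equals $0$ to the left of the interval and $P$ to its right. A query at $s$ returns $W(s)$ and $W'(s)$. Fix a $C^\infty$ profile $V$ of height 1 on $[0,1]$ with $|V''|\le8$. Part (a) below is a resisting oracle argument in the sense of [15].

**Lemma 3** Consider profiles of height $P$ on an interval of length $\zeta$.

(a) For every integer $j\ge0$, adaptive queries can be answered so that the first $j$ answers have $W'=0$ and all answers come from one $C^\infty$ profile with $|W''|\le2^{j+3}P/\zeta^2$.

(b) Let $W$ be drawn uniformly from $\ell$ profiles, each of which rises only within its own open cell, the cells being disjoint. Then any procedure needs on average at least $\log\ell-2$ queries to query a point with $W'>0$.

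*Proof.* (a) Maintain a partition of the interval into pieces of lengths $t_i$, with rises $P_i$ summing to $P$. On each piece let $W$ be a translated and scaled copy of $V$. Then $W'=0$ at all division points, and $|W''|\le8\max_iP_i/t_i^2$.

Start with one piece. When one of the first $j$ queries falls inside a piece, split the piece there into lengths $t'$ and $t''$. Divide its rise in the ratio $t'^2:t''^2$. Both new quotients equal $P_i/(t'^2+t''^2)\le2P_i/t_i^2$, and earlier answers remain valid. After $j$ queries, keep $W$ fixed.

(b) We may assume that the procedure is deterministic. Until it queries the correct cell, each answer is $(0,0)$ or $(P,0)$. Along such answers its first $t$ queries range over fewer than $2^t$ points, so it succeeds within $t$ queries with probability at most $2^t/\ell$. With $j=\lfloor\log\ell\rfloor$, the mean number of queries is at least $\sum_{t=0}^{j-1}(1-2^t/\ell)\ge j-1$. ∎

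We now build a function of $(\xi,y)\in\mathbb R^2\times\mathbb R$ that poses this problem $\Theta(\varepsilon^{-2})$ times. The variable $\xi$ follows a staircase and meets a hidden profile at each corner. The variable $y$ keeps the gradient large although the steps are long and gain little, as in the slow Newton example of [6]. The stages are joined by smooth switches, in the spirit of [16].

**The plans.** Fix an integer $q\ge2$. We prescribe the outcome of each iteration, with every trial step on the boundary, and this determines the radii. Lemma 5 will show that the algorithm follows the plan, so we keep the notation $I,J,\Delta_k$.

- *Plan A.* Choose an integer $p\ge M+1$ with $c_1c_2^p\ge2$. Repeat $p$ acceptances followed by one rejection. The radius at the $i$th rejection is at least $\min\{2^i\Delta_0,\bar\Delta\}$.
- *Plan B*, used only when $\eta_{\max}<1$ and $q=2$. Reject exactly when $\Delta_k>\Delta_0/c_2$. The radii stay in $(c_1\Delta_0/c_2,\Delta_0]$, so some constant $p$ bounds the number of consecutive acceptances or rejections. The cap has no effect, and $\Delta_N\le\Delta_0$ gives $|J|\ge rN$.

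In both plans, with $\Gamma=c_2^{2p+2}/c_1$,
$$\Delta_j\ge\Delta_k/\Gamma\qquad\text{whenever } j\ge k-2p-2. \tag{12}$$
Define
$$\sigma=\frac{\min\{c_1,1-\gamma\}}{10},\qquad h=\frac1\sigma,\qquad \zeta=\frac{\sigma}{8(p+1)\Gamma^2},$$
$$K=12h^2,\qquad G=40h^2,\qquad D=3G,\qquad T=(M+1)D+2G.$$
Let $Z=T$ in Plan A and $Z=pT(1-\eta_{\max})^{-p}$ in Plan B. Put $P=2^{q+1}Z$ and $N=\lfloor1/(2D\varepsilon^2)\rfloor$.

**The staircase.** Let $v_0=(1,0)$. Let $v_{k+1}=v_k$ for $k\in I$, and let $v_{k+1}$ be the other coordinate vector of $\mathbb R^2$ for $k\in J$. Set $z_0=0$ and
$$z_{k+1}=z_k+\begin{cases}\Delta_kv_k,&k\in I,\\3\sigma\Delta_kv_k,&k\in J,\end{cases}\qquad s_k(\xi)=\frac{v_k^T(\xi-z_k)}{\Delta_k}.$$
The switch $\chi_k=V(s_k/\sigma-1)$ rises from 0 to 1 on $\sigma\le s_k\le2\sigma$. The weights
$$\omega_k=\chi_0\cdots\chi_{k-1}(1-\chi_k)\quad(k<N),\qquad \omega_N=\chi_0\cdots\chi_{N-1}$$
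are non-negative and sum to 1.

**The profiles and matrices.** For $k\in J$, let $W_k$ be a profile of height $P$ on $[3\sigma,3\sigma+\zeta]$, of the following kind.

- In Plan A, fix a $C^q$ profile $V_q$ of height 1 on $[0,1]$ with $V_q(t)=t^{q+1}$ on $[0,\frac12]$. Let
$$W_k(s)=PV_q\bigl((s-s_k^*)\Delta_k\varepsilon^{-2/q}\bigr),$$
where $s_k^*$ is the left end of one of $\ell_k=\lfloor\zeta\Delta_k\varepsilon^{-2/q}\rfloor$ disjoint open cells of length $\varepsilon^{2/q}/\Delta_k$. We use $B_k=\nabla^2f(x_k)$.
- In Plan B, $W_k$ is any $C^\infty$ profile with $|W_k''|\le\Delta_k^2/(P\varepsilon^2)$. We use the diagonal matrix $B_k$ with entry 1 for $y$, entry 1 for the direction $v_{k-1}$ if $k-1\in J$, and all other entries 0.

**The function.** For $0\le k\le N$, put $\iota_k=1$ if $k-1\in J$. Otherwise put $\iota_k=0$ and $W_{k-1}=0$. Fix a compactly supported $C^\infty$ function $S$ with $S(t)=t$ on $[-2,2]$ and $|S(t)|\le\min\{|t|,3\}$. Define
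$$\phi_k=\tfrac12y^2-(-1)^kh\varepsilon S(y)+\varepsilon^2\bigl[-Dk-S(s_k)-\iota_kKS(s_{k-1})+W_{k-1}(s_{k-1})\bigr],$$
$$f=\sum_{k=0}^N\omega_k\phi_k. \tag{13}$$
By the choice of $G$,
$$-G\le\varepsilon^{-2}\phi_k+Dk-W_{k-1}(s_{k-1})\le G, \tag{14}$$
where the lower bound holds everywhere and the upper bound holds for $|y|\le h\varepsilon$.

We say that a point *belongs to* $k\in J$ if $s_k(\xi)\in[3\sigma,3\sigma+\zeta]$ and $\xi\in\operatorname{supp}\omega_{k+1}$. Near any other point, $f$ does not depend on the choice of $W_k$.

**Lemma 4** The derivatives of (13) of orders $2,\dots,q$ are bounded by a constant, and $f(0)-f_*\le3/4$. No point belongs to two indices.

*Proof.* At a given point, let $k$ be the first index below $N$ with $s_k\le2\sigma$, or $k=N$ if there is none. The next index $k'$ with $v_{k'}=v_k$ satisfies $k'\le k+p+2$, and $\chi_{k'}$ vanishes nearby. If there is no such $k'<N$, then $N\le k+p+2$. Locally, therefore,
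$$f=\phi_k+\sum_{k<j\le\min\{N,\,k+p+2\}}\omega_j(\phi_j-\phi_k).$$
The radii are bounded below by (12), so these weights have bounded derivatives. In both plans the derivatives of $\varepsilon^2W_j(s_j(\xi))$ of orders $0,\dots,q$ are bounded. The same then holds for each $\phi_j-\phi_k$ in the sum, and for $\phi_k$ in orders $2,\dots,q$. This proves the first claim.

Next, $f(0)=0$, and (14) gives $f\ge-\varepsilon^2(DN+G)\ge-3/4$.

Finally, suppose that a point belongs to $j$, and let $k\in J$ with $k<j$. If $v_j=v_k$, then (12) gives $s_k\ge3\sigma+3\sigma/\Gamma>3\sigma+\zeta$. If $v_j=v_{k+1}$, then $s_{k+1}\ge3\sigma$, so $\omega_{k+1}$ vanishes nearby. In neither case does the point belong to $k$. ∎

**Lemma 5** Apply Algorithm 1 to (13) from $x_0=0$, with the matrices of the plan and exact solutions of (2). For every choice of profiles and of Wolfe steps, the first $N$ iterations follow the plan and have $\|g_k\|\ge2\varepsilon$. For $k\in J$, we have $\alpha_k\le c_1$, the point $x_{k+1}$ belongs to $k$, and $W_k'\ge1$ there.

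*Proof.* Write $x_k=(\xi_k,y_k)$. Let $w_k$ and $w_k'$ be the values of $W_{k-1}$ and $W_{k-1}'$ at $s_{k-1}(\xi_k)$. We prove the lemma by induction, together with
$$\|\xi_k-z_k\|_\infty\le\frac{\sigma\Delta_k}{4\Gamma},\qquad |y_k|\le h\varepsilon,\qquad |y_k-(-1)^kh\varepsilon|\ge2\varepsilon,\qquad w_k\le Z. \tag{15}$$
These hold for $k=0$. All limits below are as $\varepsilon\to0$, uniformly in $k$, $\bar\Delta$, the profiles and the Wolfe steps.

*The trial step.* Suppose that $\|\xi-z_k\|_\infty\le\sigma\Delta_k/(2\Gamma)$. Then $|s_k|\le\sigma/2$. The last index $j<k$ in each direction satisfies $j\ge k-p-2$, so (12) gives $s_j>2\sigma$. All earlier switches are then equal to 1 as well. Thus $f=\phi_k$ near such points, and in particular near $x_k$.

The gradient $g_k$ has component $-\varepsilon^2/\Delta_k$ along $v_k$ and component $y_k-(-1)^kh\varepsilon$ along $y$. Hence $\|g_k\|\ge2\varepsilon$. The matrix $B_k$ is diagonal, with entries 0 and 1 in these two directions. In the remaining direction, which we call transverse, the gradient component and the matrix entry vanish unless $k-1\in J$. In that case they are $\varepsilon^2(w_k'-K)/\Delta_{k-1}$ and $\varepsilon^2\Lambda/\Delta_{k-1}^2$, with $\Lambda$ as follows.

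- In Plan A, $w_k\le Z$ and $w_k'\ge1$ place the iterate on the pure power part of the profile. So $\Lambda=W_{k-1}''=qw_k'/(s_{k-1}-s_{k-1}^*)\ge\Delta_{k-1}\varepsilon^{-2/q}$, and $w_k'^2=(1+1/q)\Lambda w_k$.
- In Plan B, $\Lambda=\Delta_{k-1}^2/\varepsilon^2$. From $W_{k-1}\ge0$ and $|W_{k-1}''|\le\Lambda/P$ we get $w_k'^2\le2\Lambda w_k/P$.

In both plans $\Lambda\to\infty$, and
$$(w_k'-K)^2/\Lambda\le2w_k+1. \tag{16}$$
In Plan B the left side is also at most 3.

The matrix $B_k$ is positive semidefinite and $g_k$ is not in its range. Hence the unique solution of (2) is $d_k=-(B_k+\lambda\,\mathrm{Id})^{-1}g_k$ with $\lambda>0$ and $\|d_k\|=\Delta_k$. Its $y$-component is
$$d^y=\frac{(-1)^kh\varepsilon-y_k}{1+\lambda}=O(\varepsilon),$$
and its transverse component is $o(\Delta_k)$ by (16). So its component along $v_k$ is $a\Delta_k$, where $a\le1$ and $a\to1$. It follows that $\lambda=\varepsilon^2/(a\Delta_k^2)\to0$ and $|d^y|\ge\varepsilon$.

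*The next position.* Consider the point $x_k+\alpha d_k$, where $\alpha=1$ if $k\in I$, and $\alpha$ is any value with $s_k\in[3\sigma,3\sigma+\zeta]$ if $k\in J$. In the second case $2\sigma\le\alpha\le4\sigma$. We check the first three bounds of (15), with index $k+1$, at this point.

The variable $y$ moves a fraction $\alpha/(1+\lambda)\in[\sigma,1]$ of the way to $(-1)^kh\varepsilon$. It stays in $[-h\varepsilon,h\varepsilon]$, at distance at least $2\sigma h\varepsilon=2\varepsilon$ from the opposite endpoint.

At iteration $j$, each coordinate of the error $\xi-z$ either changes by at most $\zeta\Delta_j$ or is reset to a value in $[0,\zeta\Delta_j]$. The reset occurs along $v_j$ when $j\in J$. Each coordinate is reset at least once in any $2p+2$ consecutive iterations. By (12), the error is at most $(2p+2)\zeta\Gamma\Delta_{k+1}=\sigma\Delta_{k+1}/(4\Gamma)$. In particular $f=\phi_{k+1}$ near the point.

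*Case 1: $k\in I$.* Estimating the three coordinates separately and using (16), we get
$$\mathrm{pred}_k\le\varepsilon^2(1+2h^2+w_k+1)\le\varepsilon^2(G+w_k).$$
By (14), $f_k-f(x_k+d_k)\ge\varepsilon^2(D-2G+w_k)=\varepsilon^2(G+w_k)$. So $\rho_k\ge1$, the step is accepted, and $w_{k+1}=0$.

*Case 2: $k\in J$.* Put
$$Z_k=\eta_k\max_{0\le j\le m(k)}w_{k-j}+(1-\eta_k)w_k+T.$$
In Plan A all these $w_{k-j}$ vanish, so $Z_k=Z$. In Plan B,
$$Z-Z_k\ge(1-\eta_{\max})(Z-w_k)-T.$$
Each string of consecutive rejections starts with $w=0$, and we show below that $w_{k+1}\le Z_k$. At the $i$th rejection of a string, where $i\le p$, it follows that $Z-Z_k\ge(1-\eta_{\max})^iZ-iT\ge0$. Thus in both plans (14) gives
$$R_k\le\varepsilon^2\bigl(-D(k+1)-G+Z_k\bigr),\qquad Z_k\le Z<P. \tag{17}$$
We divide the ray $x_k+\alpha d_k$ into three parts.

(i) *Large $\alpha$.* If $\omega_j>0$ at a point of the ray and $j>k$, then $s_{j-1}>0$ there. After index $k$, each coordinate of $z$ grows by at least $3\sigma\Delta_k/\Gamma$ in every $p+2$ steps. Hence $j-k\le C(1+\alpha)$. Since $|y|\ge(\alpha-h)\varepsilon$, we obtain
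$$\varepsilon^{-2}f+Dk\ge\tfrac14(\alpha-h)^2-C(1+\alpha)\qquad(\alpha\ge h).$$
By (17), there is a constant $A\ge1$ such that $f>R_k$ for all $\alpha>A$.

For $0\le\alpha\le A$, the transverse coordinate stays within $\sigma\Delta_k/(2\Gamma)$ of that of $z_k$. So $\chi_j=1$ for $j<k$, and $|s_{k+1}|\le\sigma/2$. Near this segment,
$$f=(1-\chi_k)\phi_k+\chi_k\phi_{k+1}. \tag{18}$$

(ii) *$\alpha\le A$ and $s_k\ge3\sigma+\zeta$.* Here $f=\phi_{k+1}$ and $W_k=P$, so $f>R_k$ by (14) and (17). This part contains $\alpha=1$, so the trial step is rejected.

(iii) *$s_k<3\sigma+\zeta$.* Here $\alpha\le4\sigma$ and $|y|\le h\varepsilon$. We claim that (7) fails wherever $W_k'<1$.

Two consecutive rejections occur only in Plan B, so the remark after (16) gives
$$\theta_k\le\varepsilon^2(1+4h^2+3)\le5h^2\varepsilon^2.$$
For the same reason, $W_{k-1}''\le\Lambda$ everywhere if $k-1\in J$. The second derivative of $\phi_k$ along this part of the ray is therefore at most $d_k^TB_kd_k\le\theta_k$. Hence
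$$\frac{d\phi_k}{d\alpha}\le-(1-4\sigma)\theta_k<-\gamma\theta_k.$$
Where $W_k'<1$, we also have
$$\frac{d\phi_{k+1}}{d\alpha}\le\varepsilon^2\bigl(4h^2+o(1)-a(K-1)\bigr)<-5h^2\varepsilon^2\le-\theta_k.$$
Finally, $\chi_k$ is non-decreasing along the ray. Where it varies, $W_k=0$, so $\phi_{k+1}<\phi_k$ by (14). Differentiating (18) proves the claim.

Every Wolfe step therefore lies in part (iii) and has $W_k'\ge1$. It has $s_k\in[3\sigma,3\sigma+\zeta]$ and $\alpha_k\le4\sigma\le c_1$, and the new iterate belongs to $k$. From $f_{k+1}\le R_k$, (14) and (17) we get $w_{k+1}\le Z_k$. This completes the induction. ∎

Since $\alpha_k\le c_1$, the radius interval $[\|x_{k+1}-x_k\|,c_1\Delta_k]$ of [3] is non-empty throughout these runs.

We first settle the cost of a single search. The result shows exactly how much the allowance $\nu_k$ can save.

**Theorem 6** Fix $L$, $\|d_k\|$, $\theta_k>0$ and $\nu_k\ge0$. Consider the problems with these data that satisfy (H1) and (H3) and in which $\alpha=1$ violates (6). The optimal worst-case cost of a deterministic search is $\log^+\kappa_k+O(1)$. The worst-case expected cost of any randomized search is at least $\frac12\log^+\kappa_k-O(1)$. The implied constants depend only on $\gamma-\beta$.

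*Proof.* Lemma 1 gives the upper bound. For the lower bounds put $P'=\nu_k+3\theta_k$ and $Q=L\|d_k\|^2/(8P')$. Then $Q\ge(\gamma-\beta)\kappa_k/24$, so we may assume $Q\ge1$.

Take a smooth convex $U$ with $U=0$ on $(-\infty,1]$, $U'=2\theta_k$ on $[2,\infty)$ and $U''\le4\theta_k$. For a profile $W$ of height $P'$ on $[0,1]$ with $|W''|\le L\|d_k\|^2$, define a function of one variable by
$$f(x_k+\alpha d_k)=f_k-\theta_k\alpha+W(\alpha)+U(\alpha).$$
It satisfies (H1) and (H3), and it exceeds $R_k$ for $\alpha\ge1$. So every Wolfe step has $W'>0$. Apply Lemma 3(a) with $j=\lfloor\log Q\rfloor$. Apply Lemma 3(b) with $\lfloor\sqrt Q\rfloor$ cells of length $Q^{-1/2}$, each carrying a scaled copy of $V$. ∎

Let $\mathcal F_q$ be the class of coercive $C^q$ functions on $\mathbb R^3$ with $f(0)-f_*\le1$ whose derivatives of orders $2,\dots,q$ have norm at most 1. On this class the Newton version satisfies (H1)–(H3) with $L=b=1$.

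**Theorem 7** Let $M\ge0$, $\eta_{\max}\le1$ and $\bar\Delta\in[\Delta_0,\infty]$, and let $\Psi$ be given by (3). The following hold for all sufficiently small $\varepsilon$.

(a) Under (H1)–(H3), Algorithm 1 with Algorithm 2 stops after at most $C\varepsilon^{-2}$ iterations and $C\Psi(\varepsilon)$ evaluations.

(b) Fix $q\ge2$. For every search, deterministic or randomized, there is $f\in\mathcal F_q$ on which the Newton version, started at $0$, takes at least $c\varepsilon^{-2}$ iterations and at least $c\Psi(\varepsilon)$ expected evaluations.

*Proof.* (a) Lemma 2 gives $N\le C\varepsilon^{-2}$, $\alpha_k\le C\varepsilon^{-2}$ and $\kappa_k^0\le C\Delta_k^2/\varepsilon^2$. Also $\Delta_k\le\min\{\bar\Delta,\Delta_0c_2^N\}$. By (10), each iteration costs at most $C\min\{\log(\bar\Delta/\varepsilon),\varepsilon^{-2}\}$.

(b) Use Plan A, and choose the cells of the profiles independently and uniformly. Fix $k\in J$, and condition on the other profiles and on the random choices of the search. An evaluation at a point that belongs to $k$ can be simulated by one query to $W_k$. Other evaluations do not depend on $W_k$, and neither do $B_0,\dots,B_k$.

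By Lemma 5, the algorithm must evaluate a point that belongs to $k$ and has $W_k'>0$. By Lemma 3(b), it evaluates on average at least $\log\ell_k-2$ points that belong to $k$. By Lemma 4 these counts may be added. Using the radii of Plan A,
$$\mathbb E\,E_N\ge\sum_{i=1}^{|J|}\Bigl(\frac2q\log\frac1\varepsilon+\min\Bigl\{i,\log\frac{\bar\Delta}{\Delta_0}\Bigr\}-C\Bigr).$$
Since $|J|=\lfloor N/(p+1)\rfloor\ge c\varepsilon^{-2}$, the sum is at least $c\Psi(\varepsilon)$. Some choice of cells attains at least this average.

It remains to put $f$ in $\mathcal F_q$. Add a fixed smooth, non-negative, coercive function of $\xi$ whose derivatives of orders $2,\dots,q$ are bounded by 1. Choose it to vanish within distance $(A+1)\Delta_k$ of every $z_k$. On the rays examined in Lemma 5, this can only increase $f$ in part (i), so the lemma is unaffected.

By Lemma 4, the derivatives of the sum are bounded by a constant $L_*\ge1$. Multiplying $f$ by a positive number does not change the Newton trial steps, the ratios or the sets of Wolfe steps. We may therefore carry out the construction with $L_*\varepsilon$ in place of $\varepsilon$ and divide the result by $L_*$. ∎

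**Theorem 8** Let $\eta_{\max}<1$, and fix $\bar\Delta<\infty$, on which the constants may now depend. The following hold for all sufficiently small $\varepsilon$.

(a) Under (H1)–(H3), if Algorithm 1 with Algorithm 2 performs at least $N$ iterations, then
$$E_N\le2rN\log(1/\varepsilon)+C\varepsilon^{-2}.$$

(b) For every deterministic search there are $f\in\mathcal F_2$ and $N\ge c\varepsilon^{-2}$ such that the Newton version, started at $0$, performs at least $N$ iterations and
$$E_N\ge2rN\log(1/\varepsilon)-CN.$$

*Proof.* (a) We have $\log^+\kappa_k^0\le2\log(1/\varepsilon)+C$. Sum (10) over $J$, add one evaluation for each index in $I$, and apply Lemma 2.

(b) Use Plan B. For each $k\in J$, answer the evaluations at points that belong to $k$ by Lemma 3(a). Use the largest $j=j_k$ with
$$2^{j+3}P/\zeta^2\le\Delta_k^2/(P\varepsilon^2).$$
Then $j_k\ge2\log(1/\varepsilon)-C$. The profiles change only finitely many times, so the whole interaction is a run on one function of the form (13). By Lemma 5, more than $j_k$ evaluations belong to $k$. Lemma 4 and $|J|\ge rN$ now give the required count, with the prescribed matrices.

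To make these matrices exact Hessians, fix a smooth function $\psi$ that is supported in the unit ball and equals 1 near 0. For each $k<N$, add to $f$ the term
$$\tfrac12(x-x_k)^T\bigl(B_k-\nabla^2f(x_k)\bigr)(x-x_k)\,\psi\bigl((x-x_k)/t\bigr).$$
Take $t>0$ so small that the supports are disjoint, contain no evaluated point other than their centres, and preserve $f(0)-f_*\le1$. The added Hessians are bounded independently of $t$. All evaluated values and gradients are unchanged, and the new Hessian at $x_k$ is $B_k$. The Newton version with the same deterministic search therefore repeats the run. The coercive term and the scaling from the proof of Theorem 7 put the function in $\mathcal F_2$, and they change $\log(1/\varepsilon)$ only by a constant. ∎

For example, $c_1=1/2$ and $c_2=2$ give $2r=1$. The optimal worst-case cost in Theorem 8 is then $\log_2(1/\varepsilon)+O(1)$ evaluations per iteration.

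## 5. Conclusion

With the usual radius rule, a Wolfe search after each rejection leaves the worst-case order of the number of sub-problems unchanged and increases the order of the number of evaluations. The increase is a factor $\log(1/\varepsilon)$ with a capped radius and a factor $\varepsilon^{-2}$ without a cap. Randomization, a fixed amount of non-monotone memory and any fixed order of smoothness do not remove it.

The cause is that (8) admits long steps that are almost orthogonal to the gradient. If $\|d_k\|=O(\|g_k\|)$, then (8) keeps $\kappa_k$ bounded. The lower bounds also rely on the expansion in Step 5, since a method that never enlarges its radius makes only $O(\log(1/\varepsilon))$ searches. For a single randomized search, Theorem 6 places the optimal coefficient of $\log\kappa_k$ between $1/2$ and $1$, and we have not determined its value.
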